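# One-Bit Quantization and Sparsification for Deep Networks via Gaussian Channel Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a deep network can be quantized and sparsified when nothing is assumed about its training. The networks have fixed depth $L$, width and input dimension $m$, bounded spectral norms, and activations with bounded fourth moments. We prove that, as $m\to\infty$, every such network can be replaced by a network of width $o(m)$ whose weights and activations are all $\pm1$, with an arbitrarily small change in the logits. The construction uses no data. We then determine how small the width can be. With real weights the answer is $m/(\log^{(L-1)}m)^{\Theta(1)}$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. The lower bound holds for every classifier whose first layer is that narrow, whatever it computes afterwards.

## 1 Introduction

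The memory and energy used by a large neural network are dominated by its weight matrices. Quantization lowers this cost by shortening each weight, and sparsification by removing weights or whole neurons. Ghane, Akhtiamov and Hassibi (2024) asked how much performance must be given up, for a given model and data set, when only sparse or one-bit solutions are allowed. For linear classifiers on Gaussian mixtures they found that the loss is often negligible, even though the data have no sparse structure. They left deep networks as an open problem.

There is a natural reason to expect a negative answer. Suppose an $m\times m$ layer $W$ has independent Gaussian entries and its input $h$ is isotropic. By Shannon's rate-distortion theorem, a description of $W$ with $o(m^2)$ bits recovers only an $o(1)$ fraction of the variance of $Wh$. Even one bit per weight leaves a constant relative error, which then passes through all later nonlinearities. A method that keeps every layer accurate therefore needs extra structure, such as low rank or a bottleneck.

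We show that no such structure is needed to preserve the *outputs* of the network.

1. Every sufficiently wide network with bounded spectral norms has a fully binary counterpart of width $o(m)$ (Theorem 4.2). The counterpart reads only $o(m)$ input coordinates. It preserves the classification error, up to a margin, on every data distribution under which the activations have bounded fourth moments (Corollary 4.3). The same holds with residual connections, gating, normalization and attention over boundedly many tokens (Corollary 4.4).
2. The best possible reduction in width is a power of an iterated logarithm, with one more logarithm for each additional layer (Theorem 4.5).

These are asymptotic statements. The widths at which they apply grow like a tower of exponentials in the depth, so the construction is not a practical algorithm. The second result shows that such a tower is unavoidable for any method that reduces the width of all networks in the class.

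## 2 Related works

Akhtiamov, Ghane and Hassibi (2025) extended the one-bit analysis from linear models to random features. There the hidden weights are independent of the data, and the last layer is trained in full precision. Guarantees for trained networks typically use low stable rank (Arora et al., 2018), a decaying spectrum of the activation covariance (Chee et al., 2023), or a width exceeding the number of samples (Lybrand and Saab, 2021).

The setting closest to ours is that of El Cheairi, Gamarnik and Mazumder (2025). They prune and quantize perceptrons with bounded spectral norms for arbitrary bounded data, under conditions on the entries and the layer dimensions. Their method keeps the hidden representation accurate, at the compressed layer or at the next one.

Compressed sizes independent of the original width were obtained by Wang, Wang and Ziyin (2026), by Rauchwerger, Jegelka and Levie (2026), and, for mean-field Bayesian networks, by Vaintrob and Hänni (2026). Those sizes depend on the input dimension, which here is as large as the width. Lottery ticket theorems produce binary networks for general targets, but the result is larger than the target (Diffenderfer and Kailkhura, 2021). We know of no earlier result giving sublinear width for all networks with bounded spectral norms, even with real weights.

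Our upper bound follows the theme of von Neumann (1956), computing reliably with unreliable components. It uses the deconvolution kernels of Stefanski and Carroll (1990). The closest predecessor of our key lemma is due to Lou, Bresler and Pananjady (2025). For polynomial or analytic $\sigma$, they turn a sample of $\mathcal N(y,1)$ into an approximate sample of $\mathcal N(\sigma(y),s^2)$. We need an exact identity for Lipschitz $\sigma$, realized by a single threshold that is usually absent. For multilinear forms, estimation from sublinearly many coordinates appears in Aaronson and Ambainis (2018) and Bravyi et al. (2021).

Our lower bound combines three known ideas:

- priors that are indistinguishable under Gaussian noise (Cai and Low, 2011);
- Gaussian noise as an obstacle to linear sketches (Andoni et al., 2013);
- secret sharing with simple reconstruction (Bogdanov et al., 2016).

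## 3 Setup and preliminaries

### 3.1 Full-precision networks

For $v\in\mathbb R^m$ write $|v|=\|v\|_2/\sqrt m$. A network of depth $L$ and width $m$ with $k$ logits is given by $h_0=x\in\mathbb R^m$ and
$$z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt m}+b_\ell,\qquad h_\ell=\sigma_\ell(z_\ell)\quad(1\le\ell\le L),\qquad f(x)=\frac{W_{L+1}h_L}{m}\in\mathbb R^k. \tag{1}$$
The activations act coordinatewise. Narrower layers are padded with zeros.

This is the feature-learning normalization of Yang and Hu (2021), in which weights, activations and logits are all of order one. For ReLU networks without biases, it amounts to measuring the error relative to $\|x\|_2$ times the product of the layer norms.

### 3.2 Binary networks

As in Hubara et al. (2016), a *binary network* of depth $L'$ computes
$$u_0=\operatorname{sign}(x_S-\theta_0),\qquad u_\ell=\operatorname{sign}(B_\ell u_{\ell-1}-\theta_\ell),\qquad \hat f(x)=\alpha B_{L'+1}u_{L'}+\beta .$$
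Here $S\subseteq[m]$, every $B_\ell$ has entries $\pm1$, the $\theta_\ell$ and $\beta$ are real vectors, and $\alpha$ is a scalar. The *width* is the largest dimension among $u_0,\dots,u_{L'}$.

A *threshold network* has sign activations and real weights, and its first layer acts on $x$ itself. Its width is the size of its largest hidden layer.

### 3.3 Standard facts

We write $\hat g(\nu)=\int g(t)e^{i\nu t}dt$ for Fourier transforms, $\varphi_s$ for the $\mathcal N(0,s^2)$ density, and $\Phi$ for the standard normal distribution function.

**(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector is subgaussian with variance proxy $\lambda^2$. A convex $\lambda$-Lipschitz function $F$ of uniform signs satisfies $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/8\lambda^2}$ (Boucheron et al., 2013, Chapters 5 and 6).

**(F2)** Let $X_j$ be independent and centered, with total variance $1$. Then $\sum X_j$ can be coupled with a standard Gaussian with mean square error at most $C\sum\mathbb EX_j^4$ (Rio, 2009; Bobkov, 2018). By scaling, if $|X_j|\le a$, the sum can be coupled with a Gaussian of the same variance with mean square error at most $Ca^2$, whatever that variance is.

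**(F3)** We have $\|g\|_1\le\|\hat g\|_2+\|\hat g'\|_2$, by Cauchy–Schwarz and Plancherel.

We also fix an even Schwartz probability density $\rho$ such that $\hat\rho$ vanishes outside $(-\frac12,\frac12)$. The normalized square of the Fourier transform of a narrow, even, smooth bump is one.

### 3.4 Overview of approach

We do not try to approximate the pre-activations $z_\ell$. We maintain $z_\ell$, up to a small error, plus *white Gaussian noise of large but known variance*.

Linear layers preserve this property. A random bias makes the noise white again, and rounding the weights to signs only adds more noise that is nearly Gaussian.

The difficulty lies in the nonlinearity. Undoing noise of size $\tau$ amplifies errors by about $e^{C\tau^2}$, so an approximate treatment of one layer is ruined by the next. The following lemma handles the nonlinearity exactly.

**Lemma 3.1.** *Let $A,\tau\ge1$ and $\eta,\gamma\in(0,\frac12]$. Let $\sigma$ be $1$-Lipschitz and vanish outside $[-A,A]$. Put $s=\gamma^{-2}e^{C\tau^2}$ for a large enough $C=C(A,\eta)$. There is a random triple $(\theta,a,c)$ with $|c|\le s$ and $\mathbb P(c\ne0)\le\gamma$ such that, for every $y\in\mathbb R$,*
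$$a+c\operatorname{sign}(y+\tau\xi-\theta)\ \overset{d}{=}\ Y_y+s\zeta,\qquad \mathbb E\,(Y_y-\sigma(y))^2\le\eta^2 .$$
*Here $\xi$ is a standard Gaussian independent of the triple, and $\zeta$ is a standard Gaussian independent of the random variable $Y_y$.*

The error $Y_y-\sigma(y)$ belongs to the signal rather than the noise. It is therefore amplified only by the Lipschitz constant of the original network. A neuron with $c=0$ is constant and can be deleted, so the lemma quantizes and sparsifies at the same time.

## 4 Main Results

### 4.1 Assumptions and notation

Fix $\kappa\ge1$.

**(A1)** Each $\sigma_\ell$ is $1$-Lipschitz, with $\sigma_\ell(0)=0$.

**(A2)** For $\ell\le L$ we have $\|W_\ell\|_{\rm op}\le\kappa\sqrt m$ and $|b_\ell|\le\kappa$. Every row $w$ of $W_{L+1}$ has $|w|\le\kappa$, and $\log k\le\sqrt m$.

An input $x$ is *regular* if $\frac1m\sum_jh_{\ell,j}^4\le\kappa^4$ for $\ell=0,\dots,L$. This excludes a few neurons carrying most of the energy. It is automatic when the inputs and activation functions are bounded by $\kappa$.

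We write $\log^{(j)}$ for the $j$-fold iterated logarithm, with $\log^{(0)}m=m$. The phrase "for large $m$" refers to a threshold that depends only on the parameters declared fixed.

### 4.2 The Simulation Theorem

Call an activation *$A$-windowed* if it is $1$-Lipschitz and vanishes outside $[-A,A]$. Both upper bounds reduce to the following statement.

**Theorem 4.1.** *Fix $L,\kappa,A\ge1$, $\varepsilon>0$ and $c_0\in(0,\frac12]$. Let a network satisfy (A2) and have $A$-windowed activations. Consider two cases.*

*(a) The input is $h_0=\sigma_0(x)$ with $\sigma_0$ also $A$-windowed, all weights lie in $[-\kappa,\kappa]$, and $\gamma=c_0(\log^{(L)}m)^{-1/5}$.*

*(b) The input is $h_0=x$, $L\ge2$, and $\gamma=c_0(\log^{(L-1)}m)^{-1/5}$.*

*For large $m$ there is a random network $\hat f$ of depth $L$ with $\sup_x\mathbb E\|\hat f(x)-f(x)\|_\infty\le\varepsilon$. It is a binary network in case (a) and a threshold network in case (b). Its width is at most $2\gamma m$ with probability $1-o(1)$.*

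### 4.3 Main Theorems

**Theorem 4.2 (One-bit quantization and sparsification).** *Fix $L,\kappa,\varepsilon$. For large $m$ and every network satisfying (A1)–(A2), there is a random binary network $\hat f$ of depth $2L$ and width at most*
$$\frac{m}{(\log^{(2L)}m)^{1/5}}$$
*such that $\mathbb P\big(\|\hat f(x)-f(x)\|_\infty>\varepsilon\big)\le\varepsilon$ for every regular $x$.*

*If the entries of $W_1,\dots,W_L$ lie in $[-\kappa,\kappa]$, then $2L$ can be replaced by $L$ in both places.*

Thus $Lm^2$ real hidden weights are replaced by $o(m^2)$ signs. The law of $\hat f$ does not depend on any data, which gives the following.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $(x,y)$ have any distribution on $\mathbb R^m\times[k]$. Some binary network of the stated size has classification error at most*
$$\mathbb P\Big(x\text{ is not regular, or }f_y(x)-\max_{i\ne y}f_i(x)\le2\varepsilon\Big)+\varepsilon .$$

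Other architectures reduce to (1). A *program* of length $D$ is a sequence of vectors $v_1,\dots,v_D\in\mathbb R^m$, each of one of three kinds:

- a block of the input, or a parameter vector;
- $Wv_j/\sqrt m$ for an earlier $v_j$, with $\|W\|_{\rm op}\le\kappa\sqrt m$;
- a continuous function $\phi(v_{j_1},\dots,v_{j_p})$ of earlier vectors, applied coordinatewise.

The logits are read from $v_D$ as in (1) and (A2). An input is regular if every $v_i$ has empirical fourth moment at most $\kappa^4$.

Averaging over blocks of coordinates is a linear map of norm one. Programs therefore include residual connections, gating and layer normalization. They also include attention over boundedly many tokens, with scores divided by the head dimension.

**Corollary 4.4.** *Fix $D,\kappa,\varepsilon$ and the functions $\phi$. For large $m$, every such program has a random binary network of depth $O(D)$ and width $o(m)$ with the guarantee of Theorem 4.2.*

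One might hope for a polynomial reduction in width, at least with real weights. The last theorem rules this out and identifies the exact number of logarithms.

**Theorem 4.5 (The optimal width).** *Fix $L\ge2$.*

*(a) Fix $\kappa,\varepsilon$. For large $m$, every network satisfying (A1)–(A2) has a random threshold network of depth $L$ and width at most $m/(\log^{(L-1)}m)^{1/5}$ with the guarantee of Theorem 4.2.*

*(b) There is $\kappa=\kappa(L)$ for which the following holds for large $m$. There are a network of depth $L$ satisfying (A1)–(A2) with $k=1$, and a distribution of $(x,y)\in\mathbb R^m\times\{\pm1\}$, such that:*

- *with probability at least $0.99$, the input $x$ is regular and $yf(x)\ge\frac12$;*
- *every classifier that sees $x$ only through a linear map of rank at most $m/(\log^{(L-1)}m)^{5}$ has error at least $0.49$.*

In (b) the classifier may know the network and the distribution. After its first layer it may have any depth, width and activations.

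## 5 Conclusion

For deep networks with bounded spectral norms, one-bit quantization and the removal of almost all neurons are asymptotically free, regardless of how the weights were obtained. The width, however, can be reduced only by a power of an iterated logarithm.

Two questions remain. For binary networks, the number of logarithms lies between $L-1$ and $2L$, and we have not determined it. Also, our lower bound concerns width, so one-bit quantization at full width may become accurate at much smaller $m$.

## References

- Aaronson, S. and Ambainis, A. (2018). Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47.
- Akhtiamov, D., Ghane, R. and Hassibi, B. (2025). One-bit quantization for random features models. arXiv:2510.16250.
- Andoni, A., Nguyen, H., Polyanskiy, Y. and Wu, Y. (2013). Tight lower bound for linear sketches of moments. *ICALP*.
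- Arora, S., Ge, R., Neyshabur, B. and Zhang, Y. (2018). Stronger generalization bounds for deep nets via a compression approach. *ICML*.
- Bobkov, S. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* 170.
- Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bravyi, S., Gosset, D., Grier, D. and Schaeffer, L. (2021). Classical algorithms for Forrelation. arXiv:2102.06963.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chee, J., Cai, Y., Kuleshov, V. and De Sa, C. (2023). QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*.
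- Diffenderfer, J. and Kailkhura, B. (2021). Multi-prize lottery ticket hypothesis. *ICLR*.
- El Cheairi, H., Gamarnik, D. and Mazumder, R. (2025). Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288.
- Ghane, R., Akhtiamov, D. and Hassibi, B. (2024). One-bit quantization and sparsification for multiclass linear classification via regularized regression. arXiv:2402.10474.
- Hubara, I., Courbariaux, M., Soudry, D., El-Yaniv, R. and Bengio, Y. (2016). Binarized neural networks. *NeurIPS*.
- Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
- Lybrand, E. and Saab, R. (2021). A greedy algorithm for quantizing neural networks. *JMLR* 22.
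- Rauchwerger, L., Jegelka, S. and Levie, R. (2026). Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.
- Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.
- Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Vaintrob, D. and Hänni, K. (2026). Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- Wang, H.-Y., Wang, M. and Ziyin, L. (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.
- Yang, G. and Hu, E. (2021). Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*.

## A Proof of Lemma 3.1

### A.1 The target law

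Let $J$ have density $\rho_\delta(t)=\rho(t/\delta)/\delta$, with $\delta$ chosen so that $\mathbb EJ^2=\eta^2/2$. Define a real even Schwartz function $K$ by $\hat K(\nu)=\hat\rho(\delta\nu)e^{\tau^2\nu^2/2}$. Then $K*\varphi_\tau=\rho_\delta$, and (F3) gives $\|K\|_1\le e^{C_0\tau^2}$ with $C_0=C_0(\eta)$.

Choose $C$ so that $s$ exceeds $A^2$, $4/\eta^2$, $(16eA\|K\|_1/\gamma)^2$ and a large absolute constant.

Put $p=s^{-3}$. Let $Y_y=\sigma(y+J)$ with probability $1-p$, and let $Y_y\sim\mathcal N(0,s^2)$ otherwise. Since $|\sigma|\le A$,
$$\mathbb E(Y_y-\sigma(y))^2\le\eta^2/2+p(s^2+A^2)\le\eta^2 .$$
The density of $Y_y+s\zeta$, and its limit as $y\to-\infty$, are
$$q_y(v)=(1-p)\,\mathbb E\varphi_s(v-\sigma(y+J))+p\varphi_{\sqrt2s}(v),\qquad q(v)=(1-p)\varphi_s(v)+p\varphi_{\sqrt2s}(v).$$

### A.2 A signed mixture of thresholds

We have
$$\varphi_s(v-\sigma(t))-\varphi_s(v)=-\int_{-\infty}^t\sigma'(u)\,\varphi_s'(v-\sigma(u))\,du .$$
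Since $K*\varphi_\tau=\rho_\delta$ and $J$ is symmetric,
$$\mathbb P(y+J>u)=\int K(\theta-u)\,\Phi\Big(\frac{y-\theta}\tau\Big)d\theta .$$
Fubini's theorem therefore gives
$$q_y(v)-q(v)=\int\Phi\Big(\frac{y-\theta}\tau\Big)F_\theta'(v)\,d\theta,\qquad F_\theta(v)=-(1-p)\int K(\theta-u)\sigma'(u)\varphi_s(v-\sigma(u))\,du. \tag{2}$$

For $n\in\mathbb Z$ let $\chi_n(v)=(1-|v/s-n|)_+$. These functions sum to one, and $\sum_n|\chi_n'|=2/s$ almost everywhere. Put $g_{\theta,n}=(\chi_nF_\theta)'$. Then $\sum_ng_{\theta,n}=F_\theta'$. Each $g_{\theta,n}$ has integral zero and is supported on an interval of length $2s$.

### A.3 Domination

We claim that
$$\int\sum_n|g_{\theta,n}(v)|\,d\theta\le\gamma\,q(v). \tag{3}$$
Write $w=|v|/s$. For $|t|\le A$ we have $\varphi_s(v-t)\le e^{wA/s}\varphi_s(v)$ and $|\varphi_s'(v-t)|\le\frac{w+1}s\varphi_s(v-t)$. Since $\|\sigma'\|_1\le2A$, it suffices to show
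$$\frac{2A\|K\|_1}{s}(w+3)e^{wA/s}\le\gamma\Big(1-p+\frac p{\sqrt2}e^{w^2/4}\Big).$$

If $w\le\sqrt s$, the left side is at most $8eA\|K\|_1/\sqrt s\le\gamma/2$.

If $w>\sqrt s$, the left side is at most $\gamma(w+3)e^w$, and $p\ge w^{-6}$. The inequality then holds because $w$ exceeds a large absolute constant. This proves (3). The rare wide component of $Y_y$ was introduced for this second case.

### A.4 The triple

Let $\pi_{\theta,n}=\int g_{\theta,n}^+=\int g_{\theta,n}^-$. By (3), the measure $\pi_{\theta,n}\,d\theta$ on $\mathbb R\times\mathbb Z$ has total mass at most $\gamma$.

Draw $(\theta,n)$ according to this sub-probability measure. Then draw $v_+$ and $v_-$ independently from the densities $g_{\theta,n}^\pm/\pi_{\theta,n}$. With the remaining probability, set $\theta=0$ and draw $v_+=v_-$ from the density proportional to $q-\int\sum_ng_{\theta,n}^-\,d\theta$, which is nonnegative by (3).

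Put $a=(v_++v_-)/2$ and $c=(v_+-v_-)/2$. Then $|c|\le s$ and $\mathbb P(c\ne0)\le\gamma$.

Given the triple, the variable $a+c\operatorname{sign}(y+\tau\xi-\theta)$ equals $v_+$ with probability $P_\theta=\Phi((y-\theta)/\tau)$, and $v_-$ otherwise. Its density is therefore
$$q+\int\sum_n\big(-g_{\theta,n}^-+P_\theta g_{\theta,n}^++(1-P_\theta)g_{\theta,n}^-\big)d\theta=q+\int P_\theta F_\theta'\,d\theta .$$
By (2), this is $q_y$. $\square$

## B Proof of Theorem 4.1

Choose $\eta\in(0,\frac12]$ with $(L+1)\kappa^{L+1}\eta\le\varepsilon/2$.

### B.1 Construction

Start at $\ell_0=0$ in case (a), with $z_0=x$, and at $\ell_0=1$ in case (b). Put $\tau_{\ell_0}=1$ and $\hat z_{\ell_0}=z_{\ell_0}+\xi_{\ell_0}$, where $\xi_{\ell_0}$ is a standard Gaussian vector.

Given $\hat z_\ell$ and $\tau_\ell$, apply Lemma 3.1 to $(\sigma_\ell,\tau_\ell,\eta,\gamma)$. It provides a number $s=s_\ell$. Draw $m$ fresh independent triples, and set
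$$u_j=\operatorname{sign}(\hat z_{\ell,j}-\theta_j),\qquad \hat h_j=a_j+c_ju_j,\qquad S_\ell=\{j:c_j\ne0\}.$$
Write $W=W_{\ell+1}$. In case (a), for all $i$ and all $j\in S_\ell$, draw independent signs $B_{ij}$ with means $\mu_{ij}=W_{ij}c_j/(\kappa s)\in[-1,1]$.

If $\ell<L$, draw a fresh $g\sim\mathcal N\big(0,s^2(\kappa^2I-WW^T/m)\big)$. Put
$$\hat z_{\ell+1}=\frac{W\hat h}{\sqrt m}+b_{\ell+1}+g+\kappa s\,n,\qquad \tau_{\ell+1}=\sqrt2\,\kappa s. \tag{4}$$
In case (b), $n$ is a fresh standard Gaussian vector. In case (a),
$$n_i=\frac1{\sqrt m}\sum_{j\in S_\ell}(B_{ij}-\mu_{ij})u_j+g_i',\qquad g_i'\sim\mathcal N\Big(0,\,1-\frac1m\sum_{j\in S_\ell}(1-\mu_{ij}^2)\Big),$$
where the $g_i'$ are drawn independently given the triples. Because $u_j^2=1$, each $n_i$ has conditional variance one for every input.

For $\ell=L$, put $\hat f=W\hat h/m$ in case (b). In case (a), put $\hat f=W\hat h/m+\frac{\kappa s}m(B-\mu)u_{S_L}$.

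None of the random draws depends on $x$. In case (a) the terms containing $\mu$ cancel, so (4) reads
$$\hat z_{\ell+1}=\frac{\kappa s}{\sqrt m}Bu_{S_\ell}+(\text{a vector not depending on }x).$$
The same cancellation occurs in $\hat f$. After deleting the neurons outside the sets $S_\ell$, we obtain a binary network in case (a) and a threshold network in case (b). Chernoff's bound gives $\#S_\ell\le2\gamma m$ for all $\ell$ with probability $1-o(1)$.

### B.2 Size of the noise

Let $j=L-\ell_0$. Then $s_{\ell_0}^2=O(\gamma^{-4})=o(\log^{(j)}m)$. If $s_\ell^2=o(\log^{(i)}m)$ with $1\le i\le j$, then
$$s_{\ell+1}=\gamma^{-2}e^{2C\kappa^2s_\ell^2}=(\log^{(i-1)}m)^{o(1)} .$$
After $j$ steps we find that $s_\ell=m^{o(1)}$ for all $\ell\le L$.

### B.3 The invariant

Fix $x$. We show that, on an extended probability space,
$$\hat z_\ell=y_\ell+\tau_\ell\xi_\ell+r_\ell,\qquad (\mathbb E|y_\ell-z_\ell|^2)^{1/2}\le\ell\kappa^\ell\eta,\qquad \mathbb E|r_\ell|^2\le m^{-3^{-\ell}+o(1)}. \tag{5}$$
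Here $\xi_\ell$ is a standard Gaussian vector independent of $y_\ell$. The three vectors are functions of the draws that define $\hat z_\ell$ and of independent auxiliary variables. All bounds are uniform in $x$.

At $\ell_0$, (5) holds with $y_{\ell_0}=z_{\ell_0}$ and $r_{\ell_0}=0$. Assume it holds at $\ell$, and let
$$h_j^\circ=a_j+c_j\operatorname{sign}(y_{\ell,j}+\tau_\ell\xi_{\ell,j}-\theta_j).$$
Given $y_\ell$, these variables are independent and have the laws described in Lemma 3.1. Using auxiliary randomness, we can therefore write
$$h^\circ=Y+s\zeta,\qquad \mathbb E|Y-\sigma_\ell(y_\ell)|^2\le\eta^2,$$
where $\zeta$ is a standard Gaussian vector independent of $(y_\ell,Y)$. Since $\sigma_\ell$ is $1$-Lipschitz,
$$(\mathbb E|Y-h_\ell|^2)^{1/2}\le(\ell+1)\kappa^\ell\eta. \tag{6}$$

The values $\hat h_j$ and $h_j^\circ$ can differ only if $|y_{\ell,j}+\tau_\ell\xi_{\ell,j}-\theta_j|\le|r_{\ell,j}|$. For every $t>0$ this has probability at most $t+\mathbb Er_{\ell,j}^2/t^2$, because $\xi_\ell$ is independent of $(y_\ell,\theta)$ and $\tau_\ell\ge1$. Averaging over $j$ and optimizing in $t$ gives
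$$\mathbb E|\hat h-h^\circ|^2\le8s^2(\mathbb E|r_\ell|^2)^{1/3}\le m^{-3^{-\ell-1}+o(1)}. \tag{7}$$

Now let $\ell<L$. In case (a), condition on the earlier layers, on the triples of layer $\ell$, and on $Y,\zeta,g$. The $n_i$ are then independent. Each is a Gaussian plus a sum of independent centered terms bounded by $2/\sqrt m$.

By (F2), there is a conditionally standard Gaussian vector $\xi'$ with $\mathbb E|n-\xi'|^2=O(1/m)$. In particular, $\xi'$ is independent of $(Y,\zeta,g)$. In case (b), take $\xi'=n$.

Equation (4) becomes
$$\hat z_{\ell+1}=\underbrace{\frac{WY}{\sqrt m}+b_{\ell+1}}_{y_{\ell+1}}+\underbrace{\frac{sW\zeta}{\sqrt m}+g+\kappa s\xi'}_{\tau_{\ell+1}\xi_{\ell+1}}+\underbrace{\frac{W(\hat h-h^\circ)}{\sqrt m}+\kappa s(n-\xi')}_{r_{\ell+1}} .$$
The middle term has law $\mathcal N(0,2\kappa^2s^2I)$ and is independent of $Y$. Together with (6), (7) and (A2), this proves (5) at $\ell+1$.

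### B.4 The logits

At $\ell=L$,
$$\hat f-f=\frac{W(Y-h_L)}m+\frac{W(\hat h-h^\circ)}m+\frac{sW\zeta}m+\frac{\kappa s}m(B-\mu)u_{S_L},$$
where the last term is absent in case (b).

We bound the expected sup norm of each term. By Cauchy–Schwarz and (6), the first contributes at most $\varepsilon/2$. By (7), the second contributes $o(1)$. The coordinates of the last two are centered and subgaussian with variance proxy $\kappa^2s^2/m$. Each therefore contributes at most $\kappa s\sqrt{2\log(2k)/m}=o(1)$. $\square$

## C Proofs of Theorems 4.2 and 4.5(a)

Write $[t]_R$ for $t$ clipped to $[-R,R]$, applied coordinatewise to vectors.

### C.1 Windowing the activations

Set $\sigma_0(t)=t$ and $z_0=x$. Replace each $\sigma_\ell$ by $\sigma_\ell^A(t)=[\sigma_\ell(t)]_{(A-|t|)_+}$. This function is $A$-windowed, and
$$|\sigma_\ell(t)-\sigma_\ell^A(t)|\le|\sigma_\ell(t)|\,\mathbf 1\{|t|>A/2\}.$$
For regular $x$ we have $|z_\ell|\le2\kappa^2$. Cauchy–Schwarz and Markov's inequality give $|\sigma_\ell(z_\ell)-\sigma_\ell^A(z_\ell)|^2\le4\kappa^4/A$.

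Each later layer multiplies this error by at most $\kappa$. Hence the logits change by at most $2(L+1)\kappa^{L+3}/\sqrt A$. Choose $A$ so that this is at most $\varepsilon^2/4$. The same bound holds if $\sigma_0$ is left unchanged.

To prove Theorem 4.5(a), leave $\sigma_0$ unchanged. Apply Theorem 4.1(b) with accuracy $\varepsilon^2/4$ and $c_0=\frac12$, and then Markov's inequality. On the event of probability $o(1)$ that the width is too large, output the zero network.

### C.2 Making the weights bounded

All activations are now bounded by $A$. Clipping the entries of $W_{L+1}$ at level $R$ changes the logits by at most $\kappa^2A/R$. It remains to treat the hidden matrices, unless their entries are already bounded.

Let $W$ be a hidden matrix. Let $M=Nm$, and draw independent $g_1,\dots,g_M\sim\mathcal N(0,I_m)$. Let $U$ have rows $[g_a]_R$, and let $V$ have columns $[Wg_a/\sqrt m]_R/N$. Put $\psi(t)=[t]_{(2R-|t|)_+}$. We replace the map $h\mapsto Wh/\sqrt m$ by
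$$T(h)=V\psi(Uh/\sqrt m)/\sqrt m .$$

Fix $h$ with $|h|\le A$. For $g\sim\mathcal N(0,I_m)$ define
$$v^\circ=\frac{Wg}{\sqrt m},\qquad v=[v^\circ]_R,\qquad u^\circ=\frac{g^Th}{\sqrt m},\qquad u=\psi\Big(\frac{[g]_R^Th}{\sqrt m}\Big).$$
Then $\mathbb ET(h)=\sqrt m\,\mathbb E[vu]$ and $Wh/\sqrt m=\sqrt m\,\mathbb E[v^\circ u^\circ]$. We bound the difference in two steps.

- For a unit vector $e$, the variable $e^Tv$ is centered and $\kappa$-Lipschitz in $g$. By (F1) and Cauchy–Schwarz, $\|\mathbb E[v(u-u^\circ)]\|_2\le\kappa\|u-u^\circ\|_{L^2}$. Moreover, for a standard normal $\xi$,
$$\|u-u^\circ\|_{L^2}\le A\,\|[\xi]_R-\xi\|_{L^2}+\|u^\circ\mathbf 1\{|u^\circ|>R\}\|_{L^2}.$$
This tends to zero as $R\to\infty$, uniformly in $h$ and $m$.
- Gaussian integration by parts gives $\mathbb E[(v_i-v_i^\circ)u^\circ]=-\mathbb P(|v_i^\circ|>R)\,\mathbb E[v_i^\circ u^\circ]$. Hence $\|\mathbb E[(v-v^\circ)u^\circ]\|_2\le\kappa^3A/R^2$.

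Each coordinate of $T(h)$ has variance at most $R^4/N$. Choosing $R$ and then $N$ therefore makes $\mathbb E|T(h)-Wh/\sqrt m|$ arbitrarily small.

Do this independently in every layer. At each layer the inherited error is multiplied by at most $\kappa$, and the small error above is added. So for $R,N$ depending only on $L,\kappa,\varepsilon$, the logits change by at most $\varepsilon^2/4$ in expected sup norm, including the clipping of $W_{L+1}$.

By (F1), the bilinear forms of $U$ and $V$ at fixed unit vectors are centered and subgaussian with variance proxy at most $\kappa^2$. A union bound over nets gives $\|U\|_{\rm op},\|V\|_{\rm op}=O(\kappa\sqrt M)$ with probability $1-o(1)$.

### C.3 Applying the Simulation Theorem

Pad all layers to width $M$, and rescale the matrices to match (1) with $M$ in place of $m$. With probability $1-o(1)$, the result is a network of depth $2L$ that satisfies the hypotheses of Theorem 4.1(a). Its constants depend only on $L,\kappa,\varepsilon$.

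Apply that theorem with accuracy $\varepsilon^2/4$ and $c_0=1/(2N)$. Neurons that read padded inputs are constant and are absorbed into thresholds. If a norm bound or the width bound fails, output the zero network.

Markov's inequality gives $\mathbb P(\|\hat f(x)-f(x)\|_\infty>\varepsilon)\le3\varepsilon/4+o(1)$. If the hidden weights were bounded to begin with, no layers are inserted and the depth stays $L$. $\square$

## D Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** If $x$ is regular and its margin exceeds $2\varepsilon$, then $\hat f$ misclassifies it with probability at most $\varepsilon$. Average over $(x,y)$, and take a realization of $\hat f$ whose error is at most the mean. $\square$

**Corollary 4.4.** We replace each instruction by a bounded Lipschitz one. For the first two kinds, clip the result at a level $A_i$.

For the third kind, multiply $\phi$ by a continuous cutoff with values in $[0,1]$ that equals $1$ on $[-A_i,A_i]^p$ and vanishes outside $(-2A_i,2A_i)^p$. Clipping the arguments at $2A_i$ does not change this product. On $[-2A_i,2A_i]^p$, approximate it uniformly by a one-hidden-layer network with activation $[\cdot]_1$ (Leshno et al., 1993).

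As in C.1, the fourth moment bounds make the error of each replacement, evaluated at the true arguments, arbitrarily small in $|\cdot|$. Choose the replacements in the order $i=D,\dots,1$. Each error can then be made small compared with the Lipschitz constants of all later instructions, which have already been fixed. So the logits change by at most $\varepsilon/2$ on regular inputs.

The new program is a network with activation $[\cdot]_1$, depth $O(D)$ and width $O(m)$. Earlier vectors are bounded, so they can be carried along in the linear range of the activation. This network satisfies (A1)–(A2) with a constant independent of $m$, and regular inputs remain regular. Theorem 4.2 with accuracy $\varepsilon/2$ completes the proof. $\square$

## E Proof of Theorem 4.5(b)

Put $D=L-1$, and let $n$ be the largest power of $4$ with $2n\le m$. The constants $\delta\in(0,1)$ and $A_0,\dots,A_{D-1}\ge1$ will depend only on $L$. We hide the label under $D$ levels of encoding, and the network decodes one level per layer.

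### E.1 A scalar code

Let $F(w)=\sum_jF_je^{ijw}$ be a Fejér kernel with $F_0=1$, of degree so large that $\frac1{2\pi}\int_{-\pi}^\pi w^2F(w)\,dw\le\delta^2$. For $t\in[-1,1]$, let $\operatorname{Enc}(t)$ have density $\rho(w)F(w-t)$. Its characteristic function is
$$\sum_jF_je^{-ijt}\hat\rho(\nu+j). \tag{8}$$
This gives three properties.

**(P1)** For $|\nu|\le\frac12$, (8) equals $\hat\rho(\nu)$. In particular, the density integrates to one, and $\operatorname{Enc}(t)$ has the same moments as $\rho$.

**(P2)** The values of (8) at the integers show that $\operatorname{Enc}(t)-t$ modulo $2\pi$ has density $F/2\pi$. Let $\sigma(w)=\arcsin(\sin w)$. It is periodic and $1$-Lipschitz, and it equals the identity on $[-1,1]$. Hence $\mathbb E(\sigma(\operatorname{Enc}(t))-t)^2\le\delta^2$.

**(P3)** For large $\tau$, the law of $\operatorname{Enc}(t)+\tau\xi$ is a mixture $(1-e^{-\tau})P+e^{-\tau}P_t$, where $P$ does not depend on $t$.

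To prove (P3), note that the density is at least
$$\rho*\varphi_\tau-\sum_{j\ne0}|F_j|\,\big|(\rho e^{ij\cdot})*\varphi_\tau\big|,$$
which does not depend on $t$. Each of the finitely many convolutions in the sum has Fourier transform supported in $|\nu|\ge\frac12$. By (F3), its $L^1$ norm is $O(\tau^2e^{-\tau^2/8})$. So the positive part of this lower bound has mass at least $1-e^{-\tau}$.

### E.2 The distribution

Define
$$\Lambda_D=n^2,\qquad \Lambda_i=(\log\Lambda_{i+1})^3\quad(1\le i<D),\qquad \tau=\log\Lambda_1 .$$
Then $\tau\to\infty$, and $\tau\le4\log^{(D)}m$ for large $m$. For $i<D$, let $N_i$ be the power of two in $(\Lambda_i/2,\Lambda_i]$. The product $N=N_1\cdots N_{D-1}$ is polylogarithmic in $n$, and equals $1$ if $D=1$.

Index $\mathbb R^n$ by $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $\sqrt n$ elements. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of this additive group. The curves $\{(a,a^3+c):a\in\mathbb F\}$, for $c\in\mathbb F$, partition the index set. Cut each curve into *groups* of size $N$.

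In characteristic two,
$$a^3+b^3+d^3+(a+b+d)^3=(a+b)(b+d)(a+d).$$
So four points of one curve sum to zero only if they coincide in pairs. Expanding the fourth power shows that, for every unit vector $e$ supported in one group,
$$\sum_j(He)_j^4\le3/n. \tag{9}$$

Arrange each group as an $N_1\times\dots\times N_{D-1}$ array. Let $H_i$ apply the orthogonal Walsh–Hadamard matrix of size $N_i$ to every line in direction $i$.

Draw $y$ uniformly from $\{\pm1\}$, and let $t^{(D)}=y\mathbf 1\in\mathbb R^n$. For $i=D,\dots,1$, encode the coordinates independently, and mix them when $i>1$:
$$w^{(i)}=\operatorname{Enc}(t^{(i)}),\qquad t^{(i-1)}=\big[H_{i-1}w^{(i)}+\delta J^{(i)}\big]_{A_{i-1}}/A_{i-1}.$$
Here $J^{(i)}$ has independent entries with density $\rho$.

Finally, draw uniform signs $\omega\in\{\pm1\}^n$ and a standard Gaussian vector $g$. The input, padded with zeros, is
$$x=(x',\omega),\qquad x'=\omega\odot Hw^{(1)}+\delta g .$$

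### E.3 The network

The first hidden layer computes the coordinatewise absolute values of $x'+A_0\omega$ and $x'-A_0\omega$. Half their difference is $[\omega\odot x']_{A_0}$. The remaining $D$ hidden layers have activation $\sigma$ and pre-activations
$$\hat w^{(1)}=H[\omega\odot x']_{A_0},\qquad \hat w^{(i+1)}=A_iH_i\,\sigma(\hat w^{(i)}).$$
The output is $f=\frac1n\sum_j\sigma(\hat w_j^{(D)})$.

Given $t^{(i)}$, the coordinates of $w^{(i)}$ are independent and have the moments of $\rho$. Thus every coordinate that we clip has fourth moment bounded by an absolute constant. Clipping at $A_i$ therefore costs $O(1/A_i)$ in $L^2$.

Let $e_i^2=\mathbb E\|\hat w^{(i)}-w^{(i)}\|_2^2/n$. By (P2),
$$e_1\le C(A_0^{-1}+\delta),\qquad e_{i+1}\le A_i(e_i+\delta)+C(A_i^{-1}+\delta),\qquad \mathbb E|f-y|\le e_D+\delta .$$
Choose $A_{D-1},\dots,A_0$ in this order, and then $\delta$, so that $\mathbb E|f-y|\le10^{-3}$.

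The network satisfies (A1)–(A2) for some $\kappa(L)$. The input and the first layer have bounded expected fourth moments, and the other layers are bounded. After enlarging $\kappa$, Markov's inequality gives the first claim of (b).

### E.4 One group under Gaussian noise

**Lemma E.1.** *For a group $\Gamma$ and large $m$, the laws of $w^{(1)}_\Gamma+\tau\xi$ under $y=1$ and $y=-1$ are within total variation distance $N/n^2$.*

*Proof.* Declare each coordinate *open at level $1$* independently with probability $e^{-\tau}=1/\Lambda_1$. By (P3), the observation can be generated from the open set and the values of $t^{(1)}$ on it.

Declare a coordinate *open at level $i+1$* if its line in direction $i$ contains more than $\delta\sqrt{N_i}$ coordinates that are open at level $i$. Condition on all the open sets. We claim that the values of $t^{(i)}$ on its open set can be generated from the values of $t^{(i+1)}$ on its open set.

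Given $t^{(i+1)}$, different lines in direction $i$ are independent. It therefore suffices to take a set $T$ of at most $\delta\sqrt{N_i}$ points on one line, and show that the law of $(H_iw^{(i+1)}+\delta J^{(i+1)})_T$ does not depend on $t^{(i+1)}$.

The characteristic function of this vector contains the factor $\prod_{j\in T}\hat\rho(\delta\nu_j)$. So it vanishes unless $|\nu_j|<1/(2\delta)$ for all $j\in T$. In that case
$$\|H_i\nu\|_\infty\le\frac{\#T}{2\delta\sqrt{N_i}}\le\frac12,$$
and (P1) shows that its value does not depend on $t^{(i+1)}$. This proves the claim.

Next we show that a coordinate is open at level $i$ with probability at most $1/\Lambda_i$. Its status depends only on the subarray through it spanned by directions $1,\dots,i-1$. So the statuses along a line in direction $i$ are independent. With $q=\lfloor\delta\sqrt{N_i}\rfloor+1$, the probability at level $i+1$ is at most
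$$\binom{N_i}q\Lambda_i^{-q}\le\frac1{q!}\le e^{-\Lambda_i^{1/3}}=\frac1{\Lambda_{i+1}} .$$

Hence no coordinate is open at level $D$ with probability at least $1-N/n^2$. On that event the observation is generated without using $y$. $\square$

### E.5 Arbitrary linear measurements

Let $r\le m/(\log^{(D)}m)^5$, and reveal $\omega$ to the classifier. Its remaining information is then $Sx'$, where $S$ is a fixed matrix with at most $r$ orthonormal rows. For a group $\Gamma$, let $E_\Gamma$ consist of the columns of $S\operatorname{diag}(\omega)H$ indexed by $\Gamma$.

Fix a unit vector $e$ supported in $\Gamma$. The diagonal entries of $S^TS$ lie in $[0,1]$ and sum to at most $r$. By Cauchy–Schwarz and (9),
$$\mathbb E\|E_\Gamma e\|_2^2=\sum_j(S^TS)_{jj}(He)_j^2\le\sqrt{3r/n}.$$

The norm $\|E_\Gamma e\|_2$ is convex in $\omega$, with Lipschitz constant at most $\|He\|_\infty\le\sqrt{N/n}$. By (F1), it exceeds $(3r/n)^{1/4}+n^{-1/4}$ with probability at most $e^{-\sqrt n/8N}$.

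Take a union bound over all groups and over $\frac12$-nets of size $5^N$. Since $n>m/8$ and $\tau\le4\log^{(D)}m$, with probability $1-o(1)$ we have
$$\max_\Gamma\|E_\Gamma\|_{\rm op}\le2(3r/n)^{1/4}+2n^{-1/4}\le\delta/\tau. \tag{10}$$

Fix $\omega$ satisfying (10). We have $Sx'=\sum_\Gamma E_\Gamma w_\Gamma^{(1)}+\delta Sg$, and the groups are independent given the label. Change the label used by the groups from $-1$ to $1$, one group at a time.

By (10), the noise $\delta Sg$ has the law of $\tau E_\Gamma\xi$ plus an independent Gaussian vector. So when group $\Gamma$ is changed, $Sx'$ is a randomized function of $w_\Gamma^{(1)}+\tau\xi$, and this function is the same for both labels. Lemma E.1 bounds the change in total variation by $N/n^2$.

Summing over the $n/N$ groups, the laws of $Sx'$ under the two labels are within total variation distance $1/n$. Every classifier based on $(\omega,Sx')$ therefore has error at least $\frac12-o(1)$. $\square$
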